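# Extragradient Methods with Sunny Nonexpansive Retractions for Lipschitz Accretive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a three-point inequality for sunny nonexpansive retractions in Banach spaces that are both 2-uniformly smooth and 2-uniformly convex. We apply it to solvable variational inequalities in such spaces whose operator is only accretive and Lipschitz. For small constant steps, Korpelevich's method is Fejér monotone and converges weakly, and its anchored form converges strongly. The two-step scheme of Yao, Liou, Li, and Lin, without its anchor, also converges weakly when its averaging weight and step are small.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $X$ with normalized duality mapping $J$. Aoyama, Iiduka, and Takahashi [1] posed the following problem.

*Problem 1.* Given an accretive operator $A:C\to X$, find $p\in C$ such that
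$$\langle Ap,J(x-p)\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

We write $S$ for the solution set and $Q_C$ for a sunny nonexpansive retraction of $X$ onto $C$. In a Hilbert space, $Q_C$ is the metric projection. There Korpelevich's extragradient method [2],
$$y_n=Q_C(x_n-\lambda Ax_n),\qquad x_{n+1}=Q_C(x_n-\lambda Ay_n),\tag{1.2}$$
converges weakly for every monotone $L$-Lipschitz operator, provided that $S\ne\emptyset$ and $0<\lambda L<1$.

Seeking a Banach space counterpart, Yao, Liou, Li, and Lin [3] studied
$$y_n=Q_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nQ_C(y_n-\lambda_nAy_n).\tag{1.3}$$

**Theorem 1.1** (see [3]). *Suppose that $X$ is uniformly convex and 2-uniformly smooth with smoothness constant $K_0$, and that $J$ is weakly sequentially continuous. Let $A$ be $\sigma$-strongly accretive and $L$-Lipschitz, with $S\ne\emptyset$. Let the weights in $(0,1)$ sum to one, with $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\lambda_n\in[a,b]\subset(0,\sigma/(K_0L)^2)$ and $\lambda_{n+1}-\lambda_n\to0$, then (1.3) converges strongly to a solution.*

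Under these hypotheses $Q_C(I-\lambda_nA)$ is already a strict contraction, and the admissible steps disappear as $\sigma\to0$. Moreover, the second step of (1.3) starts at $y_n$, whereas that of (1.2) starts at $x_n$. This suggests two questions.

*Question 1.* If the second step starts at $x_n$, can strong accretivity be dropped while the retraction and a constant step are kept?

*Question 2.* Can it be dropped even if the second step starts at $y_n$?

To our knowledge, earlier explicit constant-step results for Problem 1 with a retraction assume strong or inverse strong accretivity. The methods of Nemirovski [4] and Iusem and Nasri [5] treat a different problem, with monotone operators into $X^*$ and Bregman projections. Bullo et al. [6] analyze (1.2) in non-Euclidean norms, without constraints and under strong accretivity. They obtain a convergence factor of order $1-(\sigma/L)^{3/2}$ and ask about the order $1-\sigma/L$. Without its anchor, (1.3) is a two-step Lookahead method, whose unconstrained Euclidean version is studied in [7, 8].

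The retraction creates a specific difficulty. In a Hilbert space, a normal vector $\nu$ to $C$ at $y$ satisfies $\langle\nu,p-x\rangle\le\langle\nu,y-x\rangle$ for all $x,p\in C$, and Korpelevich's proof depends on this. In a Banach space, Lipschitz continuity of $J$ gives only an error of order $\|\nu\|\,\|x-y\|$. That is too large, because $\nu$ need not tend to zero along the iteration.

In this paper we assume that $X$ is 2-uniformly smooth and 2-uniformly convex, and prove that
$$\langle\nu,J(p-x)\rangle\le\kappa\,\langle\nu,J(y-x)\rangle\tag{1.4}$$
on every sunny nonexpansive retract, with $\kappa$ depending only on $X$. This is an analogue of the angle-boundedness of Brezis and Browder [9]. It answers Question 1 affirmatively in these spaces, for both the plain and the anchored method. It also answers Question 2 affirmatively for the scheme without anchor and with a small weight. Weak continuity of $J$ is never used. We do need more convexity than [3], and our theorems do not cover $L^r$ for $r\ne2$.

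## 2. Preliminaries

Throughout, $X$ is a smooth real Banach space with constants $0<c\le1\le K$ such that
$$c\|h\|^2\le\|x+h\|^2-\|x\|^2-2\langle h,Jx\rangle\le K\|h\|^2,\qquad\forall x,h\in X.\tag{2.1}$$
Such constants exist exactly when $X$ is 2-uniformly convex and 2-uniformly smooth [10]. Put
$$\kappa=K/c.$$

The space $X$ is reflexive, $J$ is an odd and positively homogeneous bijection, and $J^{-1}$ is the duality mapping of $X^*$. By conjugate duality [11, Section 3.5], $X^*$ satisfies (2.1) with the constants $1/K$ and $1/c$, and so has the same $\kappa$. Symmetrizing the lower estimates in $X$ and $X^*$ gives
$$\langle x-y,Jx-Jy\rangle\ge\max\{c\|x-y\|^2,\ K^{-1}\|Jx-Jy\|^2\}.\tag{2.2}$$
Thus $J$ is $K$-Lipschitz and $J^{-1}$ is $c^{-1}$-Lipschitz.

*Remark 2.1.* Condition (2.1) holds for every finite-dimensional norm whose sphere is $C^2$ with positive curvature, and it passes to $\ell_2$-sums with common constants. It also holds for the norm $(\|x\|_2^2+\|x\|_r^2)^{1/2}$ on $\ell_2$, where $2<r<\infty$. That norm has $c=1/2$ and $K=r-1$, and its duality mapping is not weakly sequentially continuous. Spaces satisfying (2.1) are isomorphic to Hilbert spaces. This does not reduce our problem to the Hilbert case, since accretivity and nonexpansiveness depend on the norm.

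For a closed convex set $C$ and $y\in C$, define the normal and tangent cones
$$N_C(y)=\{\nu\in X:\langle\nu,J(z-y)\rangle\le0\ \ \forall z\in C\},\qquad C_y=\overline{\bigcup_{t>0}t(C-y)}.$$
Both are closed convex cones. By continuity and homogeneity of $J$, we have $N_C(y)=N_{C_y}(0)$.

If $\nu\in N_C(y)$ and $\nu'\in N_C(y')$, then $\langle\nu-\nu',J(y-y')\rangle\ge0$. Hence (2.1) gives
$$\|y-y'\|^2+c\|\nu-\nu'\|^2\le\|(y+\nu)-(y'+\nu')\|^2.\tag{2.3}$$

We call a closed convex sunny nonexpansive retract of $X$ a *sunny retract*.

**Lemma 2.2** (see [12]). *A retraction $Q$ of $X$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $x-Qx\in N_C(Qx)$ for all $x\in X$.*

By (2.3), it follows that $C$ is a sunny retract exactly when every $x\in X$ can be written as $y+\nu$ with $y\in C$ and $\nu\in N_C(y)$. In that case $y=Q_Cx$.

**Lemma 2.3** (see [13]). *Let $R:X\to X$ be nonexpansive with a fixed point. Then $\operatorname{Fix}R$ is a sunny retract. For each $u\in X$, the solution of $w_t=tu+(1-t)Rw_t$ converges strongly to $Q_{\operatorname{Fix}R}u$ as $t\downarrow0$.*

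**Lemma 2.4** (see [14, 15]). *If, in addition, $R^kx-R^{k+1}x\to0$, then $R^kx$ converges weakly to a fixed point of $R$.*

In all statements about Problem 1 we make the following standing assumptions. The set $C$ is a sunny retract, $A:C\to X$ is $L$-Lipschitz with $L>0$, the set $S$ is nonempty, and
$$\langle Ax-Ay,J(x-y)\rangle\ge\sigma\|x-y\|^2,\qquad\forall x,y\in C,$$
where $\sigma\ge0$. The main case is $\sigma=0$.

Put $B=A+N_C$. Then $S=B^{-1}0$, $Ax\in Bx$, and
$$\langle v-v',J(y-y')\rangle\ge\sigma\|y-y'\|^2\qquad(v\in By,\ v'\in By').\tag{2.4}$$

For $0<r<1/L$ and $w\in X$, let $R_rw$ be the fixed point of the contraction $z\mapsto Q_C(w-rAz)$ of $C$. Thus $z=R_rw$ if and only if $w-z\in rBz$, and $\operatorname{Fix}R_r=S$. By (2.1) and (2.4), $R_r$ is nonexpansive and
$$\|R_rw-p\|^2+c\|w-R_rw\|^2\le\|w-p\|^2,\qquad p\in S.$$
So Lemmas 2.3 and 2.4 both apply to $R_r$. In particular, $S$ is a sunny retract.

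The next lemma is the almost-orbit argument of Miyadera and Kobayasi [16].

**Lemma 2.5.** *Let $\eta_n\ge0$ be summable. Suppose that*
$$\|x_{n+1}-R_rw\|^2\le\|x_n-w\|^2+\eta_n\qquad\text{for all } n \text{ and all } w\in X.$$
*Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Taking $w\in S$ shows that $\{x_n\}$ is bounded. Iterating from $w=x_n$ gives $\|x_{n+k}-R_r^kx_n\|^2\le\sum_{j\ge n}\eta_j$. By Lemma 2.4, $R_r^kx_n$ converges weakly to some $p_n\in S$ as $k\to\infty$. Every weak cluster point $z$ of $\{x_n\}$ therefore satisfies $\|z-p_n\|^2\le\sum_{j\ge n}\eta_j$. Hence $z=\lim p_n$, which is unique and belongs to $S$. □

## 3. Main Results

We first examine sunny retracts that are cones. Related convexity properties of images under $J$ appear in [17].

**Lemma 3.1.** *Let $C$ be a sunny retract, and let $D$ be a sunny retract which is a cone with vertex $0$.*

(i) *For each $y\in C$, the cone $C_y$ is a sunny retract.*

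(ii) *$JD=\{\xi\in X^*:\langle\nu,\xi\rangle\le0\ \ \forall\nu\in N_D(0)\}$. In particular, $JD$ is a closed convex cone.*

(iii) *$JD$ is a sunny retract of $X^*$.*

*Proof.* (i) The mappings $Q_jx=j\,(Q_C(y+x/j)-y)$ fix $0$ and are nonexpansive retractions onto the increasing sets $j(C-y)$. Let $Gx$ be the weak limit of $Q_jx$ along a fixed free ultrafilter. Then $G$ is nonexpansive and takes its values in $C_y$. It fixes every point of each $j(C-y)$, hence every point of $C_y$. Thus $C_y=\operatorname{Fix}G$, and Lemma 2.3 applies.

(ii) The inclusion from left to right is the definition of $N_D(0)$. Conversely, suppose that $Jw$ belongs to the right side, and write $w=y+\nu$ with $y\in D$ and $\nu\in N_D(y)$. Since $D+y\subset D$, we have $\nu\in N_D(0)$. Since $0,2y\in D$, we have $\langle\nu,Jy\rangle=0$. By (2.2),
$$c\|\nu\|^2\le\langle\nu,Jw-Jy\rangle\le0.$$
Hence $w=y\in D$.

(iii) Given $\xi\in X^*$, let $y$ minimize $\frac12\|y\|^2-\langle y,\xi\rangle$ over $D$. (This is Alber's generalized projection.) The optimality condition says that
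$$\langle v,\xi-Jy\rangle\le0,\qquad\forall v\in D_y.$$
The cone $D_y$ contains $D$ and $-y$, and $JD_y$ is a convex cone by (i) and (ii). So $J^{-1}(Jz-Jy)\in D_y$ for every $z\in D$. Consequently,
$$\langle J^{-1}(Jz-Jy),\xi-Jy\rangle\le0,\qquad\forall z\in D.$$
This says that $\xi-Jy\in N_{JD}(Jy)$ in the space $X^*$. Now apply Lemma 2.2 in $X^*$. □

The cones $D$ and $JD$ order $X$ and $X^*$. Our key lemma shows that $J$ and $J^{-1}$ respect these orders up to the factor $\kappa$.

**Lemma 3.2.** *Let $D$ be a sunny retract which is a cone with vertex $0$. Let $w\in D$ and $v\in X$.*

(i) *If $Jw-Jv\in JD$, then $\kappa w-v\in D$.*

(ii) *If $w-v\in D$, then $\kappa Jw-Jv\in JD$.*

*Proof.* (i) Put $\zeta=Jw-Jv$, fix $\theta>\kappa$, and define
$$Gx=\theta^{-1}J^{-1}(Jx-\zeta).$$
Then $G$ is a contraction with constant $\kappa/\theta$, and $Gw=v/\theta$. Decompose
$$w-Gw=y+\nu,\qquad y\in D,\quad\nu\in N_D(y).$$
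We show that $\nu=0$.

By Lemma 3.1, $JD_y$ is a convex cone, and it contains $\zeta$. If $x\in-D_y$, then $\zeta-Jx\in JD_y$, and so $Gx\in-D_y$. Also $y\in-D_y$. Hence the contraction $x\mapsto y+Gx$ maps the closed convex cone $-D_y$ into itself. Let $w'\in-D_y$ be its fixed point. Then
$$\nu=(w-w')-(Gw-Gw'),\qquad w-w'\in D_y.$$
Since $\nu\in N_{D_y}(0)$, it follows that
$$0\ge\langle\nu,J(w-w')\rangle\ge(1-\kappa/\theta)\|w-w'\|^2.$$
Thus $w=w'$ and $\nu=0$. Therefore $\theta w-v=\theta y\in D$, and we let $\theta\downarrow\kappa$.

(ii) By Lemma 3.1(iii), we may apply (i) in $X^*$ to the cone $JD$ and the vectors $Jw$, $Jv$. The hypothesis becomes $w-v\in D$, and the conclusion becomes $\kappa Jw-Jv\in JD$. □

**Theorem 3.3.** *Let $X$ satisfy (2.1), let $C$ be a sunny retract, and let $y\in C$ and $\nu\in N_C(y)$. Then*
$$\langle\nu,J(p-x)\rangle\le\kappa\langle\nu,J(y-x)\rangle,\qquad\forall x,p\in C.\tag{3.1}$$
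*Moreover, suppose that $x=\sum_j\omega_jz_j$, where $\{z_j\}\subset C$ is bounded, $\omega_j\ge0$, $\sum_j\omega_j=1$, and $s=\sum_j\sqrt{\omega_j}<\infty$. Then*
$$\langle\nu,J(p-x)\rangle\le\kappa^2s\sum_j\sqrt{\omega_j}\,\langle\nu,J(y-z_j)\rangle,\qquad\forall p\in C.\tag{3.2}$$

*Proof.* Let $D=C_y$, which is a sunny retract by Lemma 3.1. Both $x-y$ and $(x-y)-(x-p)=p-y$ belong to $D$. Lemma 3.2(ii) gives
$$\kappa J(x-y)-J(x-p)\in JD.$$
Pairing with $\nu\in N_D(0)$ proves (3.1).

For (3.2), define $e\in D$ by $Je=\sum_j\sqrt{\omega_j}\,J(z_j-y)$. For each $j$ we have $Je-J(\sqrt{\omega_j}(z_j-y))\in JD$, so Lemma 3.2(i) gives
$$\kappa e-\sqrt{\omega_j}\,(z_j-y)\in D.$$
Multiply by $\sqrt{\omega_j}$, sum over $j$, and add $p-y\in D$. This yields $\kappa se-(x-p)\in D$. By Lemma 3.2(ii),
$$\kappa^2s\,Je-J(x-p)\in JD.$$
Pairing with $\nu$ completes the proof. □

*Remark 3.4.* Neither half of (2.1) can be omitted from Theorem 3.3. In $\ell_r^2$, take the sunny retract $C=\mathbb R\times[0,\infty)$, with $y=0$ and $\nu=(0,-1)$.

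If $r>2$, choose $x=(1,t)$ and $p=(1,0)$. The two pairings in (3.1) have orders $t$ and $t^{r-1}$ as $t\downarrow0$. If $1<r<2$, choose $x=(0,t)$ and $p=(-1,0)$. Their orders are then $t^{r-1}$ and $t$. In both cases no constant works.

We now compare one extragradient step with one exact resolvent step.

**Lemma 3.5.** *Let $0<\lambda L<1$ and $x\in C$. Put $y=Q_C(x-\lambda Ax)$ and $z=Q_C(x-\lambda Ay)$. For $w\in X$, put $q=R_\lambda w$ and $v=w-q$. Then*
$$\|z-q\|^2\le\|x-w\|^2-2\lambda\sigma\|y-q\|^2-c\|x-y-v\|^2+\kappa\lambda^2L^2\|x-y\|^2.\tag{3.3}$$
*In particular, with $\delta=c-\kappa\lambda^2L^2$,*
$$\|z-p\|^2\le\|x-p\|^2-2\lambda\sigma\|y-p\|^2-\delta\|x-y\|^2,\qquad\forall p\in S.\tag{3.4}$$

*Proof.* Write
$$\mu=x-\lambda Ax-y\in N_C(y),\qquad\nu=x-\lambda Ay-z\in N_C(z).$$
Apply the upper estimate in (2.1) to $\|z-q\|^2$ and the lower estimate to $\|x-w\|^2$, both at the base point $y-q$. Subtracting, we obtain
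$$\|z-q\|^2-\|x-w\|^2\le-2\langle\lambda Ay-v+\nu,J(y-q)\rangle+K\|z-y\|^2-c\|x-y-v\|^2.\tag{3.5}$$
Since $v\in\lambda Bq$, (2.4) gives
$$\langle\lambda Ay-v,J(y-q)\rangle\ge\lambda\sigma\|y-q\|^2.$$

Next, $\langle\mu,J(z-y)\rangle\le0$ and $\nu-\mu=\lambda(Ax-Ay)-(z-y)$. Therefore (3.1) gives
$$\begin{aligned}\langle\nu,J(q-y)\rangle&\le\kappa\langle\nu,J(z-y)\rangle\le\kappa\langle\nu-\mu,J(z-y)\rangle\\&\le\kappa\lambda L\|x-y\|\,\|z-y\|-\kappa\|z-y\|^2.\end{aligned}$$
Because $K\le\kappa$, it follows that
$$2\langle\nu,J(q-y)\rangle+K\|z-y\|^2\le2\kappa\lambda L\|x-y\|\,\|z-y\|-\kappa\|z-y\|^2\le\kappa\lambda^2L^2\|x-y\|^2.$$
Substitution into (3.5) proves (3.3). Taking $w=p$ gives (3.4). □

The next two theorems answer Question 1.

**Theorem 3.6.** *Let $X$ satisfy (2.1), and let $C$ be a sunny retract. Let $A:C\to X$ be accretive and $L$-Lipschitz, with $S\ne\emptyset$. Suppose that*
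$$0<\lambda<\frac{c}{L\sqrt K}.\tag{3.6}$$
*For $x_0\in C$, define $\{x_n\}$ by (1.2), and put $\delta=c-\kappa\lambda^2L^2>0$. Then the following hold.*

(i) *For each $p\in S$, the sequence $\|x_n-p\|$ is nonincreasing, and $\sum_n\|x_n-y_n\|^2\le\|x_0-p\|^2/\delta$.*

(ii) *$\{x_n\}$ converges weakly to a point of $S$.*

(iii) *If $A$ is $\sigma$-strongly accretive with $\sigma>0$ and $\lambda=c/(L\sqrt{2K})$, then the unique solution $p$ satisfies*
$$\|x_{n+1}-p\|^2\le\Big(1-\frac{c}{3\sqrt K}\,\frac{\sigma}{L}\Big)\|x_n-p\|^2.$$

*Proof.* Assertion (i) follows from (3.4). By (3.3) and (i), Lemma 2.5 applies with $\eta_n=\kappa\lambda^2L^2\|x_n-y_n\|^2$. This proves (ii).

In (iii) we have $\delta=c/2$. The triangle and Cauchy–Schwarz inequalities give
$$\|x_n-p\|^2\le\Big(\frac1\delta+\frac1{2\lambda\sigma}\Big)\big(\delta\|x_n-y_n\|^2+2\lambda\sigma\|y_n-p\|^2\big).$$
Since $\sigma\le L$ and $K\ge1$, the first factor on the right is at most $3\sqrt K\,L/(c\sigma)$. Now use (3.4). □

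**Theorem 3.7.** *Let $X$, $C$, and $A$ be as in Theorem 3.6. For $u,x_0\in C$, define*
$$y_n=Q_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nQ_C(x_n-\lambda_nAy_n),$$
*where the parameters satisfy the following conditions:*

(i) *$\alpha_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;*

(ii) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(iii) *$\liminf_n\gamma_n>0$;*

(iv) *$\lambda_n\in[a,b]$, where $0<a\le b<c/(L\sqrt K)$.*

*Then $\{x_n\}$ converges strongly to $Q_Su$.*

*Proof.* Put $p=Q_Su$, $z_n=Q_C(x_n-\lambda_nAy_n)$, $\rho_n=\|x_n-y_n\|$, and $\delta=c-\kappa b^2L^2>0$. By (3.4),
$$\|z_n-p\|^2\le\|x_n-p\|^2-\delta\rho_n^2.$$
Induction gives $\|x_n-p\|\le\max\{\|u-p\|,\|x_0-p\|\}$. The inequality $\|x+h\|^2\le\|x\|^2+2\langle h,J(x+h)\rangle$ and convexity give
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2-\delta\gamma_n\rho_n^2+2\alpha_n\langle u-p,J(x_{n+1}-p)\rangle.\tag{3.7}$$

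We estimate the last term by the usual comparison with the curve of Lemma 2.3; compare [18]. Let $R=R_a$. The vector
$$e_n=\lambda_n^{-1}(x_n-y_n)+Ay_n-Ax_n$$
belongs to $By_n$, so $y_n=R(y_n+ae_n)$. Hence
$$\|x_n-Rx_n\|\le2\rho_n+a\|e_n\|\le4\rho_n.$$
Also $\|z_n-y_n\|\le\rho_n$, and therefore $\|x_{n+1}-x_n\|\le\alpha_n\|u-x_n\|+2\rho_n$.

Let $w_t=tu+(1-t)Rw_t$. The operator $I-R$ is accretive, and $w_t-Rw_t=\frac t{1-t}(u-w_t)$. Thus
$$\langle u-w_t,J(x_n-w_t)\rangle\le4t^{-1}\rho_n\|x_n-w_t\|.$$
Fix $\eta>0$. Since $w_t\to p$, $J$ is Lipschitz, and $\{x_n\}$ is bounded, we can fix a small $t$ and find $M$, independent of $n$, such that
$$\langle u-p,J(x_{n+1}-p)\rangle\le\eta+M(\rho_n+\alpha_n).$$
Insert this into (3.7), and use $2M\alpha_n\rho_n-\delta\gamma_n\rho_n^2\le M^2\alpha_n^2/(\delta\gamma_n)$. By (ii) and (iii), for all large $n$,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+3\eta\alpha_n.$$
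Since $\sum\alpha_n=\infty$, we get $\limsup_n\|x_n-p\|^2\le3\eta$. As $\eta$ is arbitrary, the proof is complete. □

*Remark 3.8.* In a Hilbert space $c=K=1$, and (3.6) is exactly Korpelevich's range $\lambda L<1$. Theorem 3.6(iii) gives the order asked about in [6] for norms satisfying (2.1), and it allows constraints. It does not cover the $\ell_1$ and $\ell_\infty$ norms emphasized there.

## 4. Application

We now turn to Question 2. Let $T=Q_C(I-\lambda A)$. With $\alpha_n=0$ and constant parameters, (1.3) becomes
$$y_n=Tx_n,\qquad z_n=Ty_n,\qquad x_{n+1}=(1-\gamma)x_n+\gamma z_n.\tag{4.1}$$
Here $x_n$ is an average of earlier retracted points, which is the situation covered by (3.2).

**Theorem 4.1.** *Let $X$ satisfy (2.1), and let $0<\gamma<1/(2\kappa)$. There is $\varepsilon_0>0$, depending only on $c$, $K$, and $\gamma$, with the following property. Let $C$ be a sunny retract, and let $A:C\to X$ be accretive and $L$-Lipschitz, with $S\ne\emptyset$. If $0<\lambda L\le\varepsilon_0$, then for every $x_0\in C$ the sequence (4.1) satisfies $\sum_n\|x_n-Tx_n\|^2<\infty$ and converges weakly to a point of $S$.*

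*Proof.* Write $F=\lambda A$ and $\varepsilon=\lambda L$, and assume that $\varepsilon\le1$. Put
$$\rho_n=\|x_n-y_n\|,\qquad\Sigma_N=\sum_{n=0}^N\rho_n^2,\qquad d_n=x_n-z_n.$$
Since $T$ is $(1+\varepsilon)$-Lipschitz, $\|d_n\|\le(2+\varepsilon)\rho_n$. Define
$$e_n=x_n-y_n+Fy_n-Fx_n\in\lambda By_n,\qquad\nu_n=y_n-Fy_n-z_n\in N_C(z_n).$$
Then $\|e_n\|\le2\rho_n$, and
$$x_{n+1}=x_n-\gamma d_n,\qquad d_n=e_n+Fx_n+\nu_n.\tag{4.2}$$

*Step 1: the normal term.* Set $z_j=x_0$ and $\nu_j=0$ for $j<0$. Then
$$x_n=\sum_{j\ge1}\omega_jz_{n-j},\qquad\omega_j=\gamma(1-\gamma)^{j-1}.$$
Let $s=\sum_j\sqrt{\omega_j}$. Since $\langle\nu_{n-j},J(z_n-z_{n-j})\rangle\le0$, inequality (3.2) gives, for every $q\in C$,
$$\langle\nu_n,J(q-x_n)\rangle\le h_n:=\kappa^2s\sum_{j\ge1}\sqrt{\omega_j}\,\|\nu_n-\nu_{n-j}\|\,\|z_n-z_{n-j}\|.\tag{4.3}$$

Put
$$V_N^2=\sum_{n=0}^N\|\nu_n-\nu_{n-1}\|^2,\qquad Z_N^2=\sum_{n=0}^N\|z_n-z_{n-1}\|^2.$$
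Each difference in (4.3) is a sum of $j$ consecutive differences. The Cauchy–Schwarz and Minkowski inequalities therefore give
$$\sum_{n=0}^Nh_n\le M_1V_NZ_N,\qquad M_1=\kappa^2s\sum_{j\ge1}j^2\sqrt{\omega_j}<\infty.\tag{4.4}$$

*Step 2: the variation of the normals.* Let $t_n=\|x_{n+1}-x_n\|$. Since $\gamma<1/2$, we have $t_n\le\frac32\rho_n$. By (2.3),
$$\|z_{n+1}-z_n\|^2+c\|\nu_{n+1}-\nu_n\|^2\le(1+\varepsilon)^4t_n^2\le(1+15\varepsilon)t_n^2.\tag{4.5}$$
Convexity gives $t_{n+1}^2\le(1-\gamma)t_n^2+\gamma\|z_{n+1}-z_n\|^2$. Together with (4.5), this yields
$$\gamma c\|\nu_{n+1}-\nu_n\|^2\le t_n^2-t_{n+1}^2+15\gamma\varepsilon t_n^2.$$
Summing this inequality and (4.5), we find
$$V_N^2\le\|\nu_0\|^2+\frac{t_0^2}{\gamma c}+\frac{34\varepsilon}{c}\Sigma_N,\qquad Z_N^2\le\|z_0-x_0\|^2+36\Sigma_N.$$
Use $2V_NZ_N\le\varepsilon^{-1/2}V_N^2+\varepsilon^{1/2}Z_N^2$ in (4.4). Then
$$\sum_{n=0}^Nh_n\le M_0+M_2\sqrt\varepsilon\,\Sigma_N.\tag{4.6}$$
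Here $M_0$ is independent of $N$, and $M_2=M_1(17/c+18)$ depends only on $c$, $K$, and $\gamma$.

*Step 3: summability.* Let $p\in S$. By (2.4), both $\langle Fx_n,J(x_n-p)\rangle$ and $\langle e_n,J(y_n-p)\rangle$ are nonnegative. Hence (2.2) gives
$$\langle e_n,J(x_n-p)\rangle\ge\langle e_n,J(x_n-p)-J(y_n-p)\rangle\ge(c-K\varepsilon)\rho_n^2.$$
Combining (2.1), (4.2), and (4.3), we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\gamma\big(2c-2K\varepsilon-K\gamma(2+\varepsilon)^2\big)\rho_n^2+2\gamma h_n.$$
Summation and (4.6) yield
$$\gamma\big(2c-2K\varepsilon-K\gamma(2+\varepsilon)^2-2M_2\sqrt\varepsilon\big)\Sigma_N\le\|x_0-p\|^2+2\gamma M_0.$$
At $\varepsilon=0$ the bracket equals $2c-4K\gamma$, which is positive. Choose $\varepsilon_0\le1$ so that it is positive on $[0,\varepsilon_0]$. Then $\sum\rho_n^2<\infty$, and (4.6) gives $\sum h_n<\infty$.

*Step 4: weak convergence.* Let $r=2\gamma\lambda<1/L$. Given $w\in X$, put $q=R_rw$ and write $w-q=2\gamma v$, so that $v\in\lambda Bq$. Let $\xi=J(x_n-q)$. Applying both estimates in (2.1) at the base point $x_n-q$, we get
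$$\|x_{n+1}-q\|^2-\|x_n-w\|^2\le-2\gamma\langle d_n-2v,\xi\rangle+9K\gamma^2\rho_n^2-4c\gamma^2\|v\|^2.$$
By (4.2),
$$d_n-2v=(Fx_n-v)+\nu_n+(e_n-v).$$
Here $\langle Fx_n-v,\xi\rangle\ge0$ by (2.4), and $\langle\nu_n,\xi\rangle\ge-h_n$ by (4.3). Also $\langle e_n-v,J(y_n-q)\rangle\ge0$ by (2.4), so
$$\langle e_n-v,\xi\rangle\ge-K(2\rho_n+\|v\|)\rho_n.$$
Young's inequality absorbs the term containing $\|v\|\rho_n$. This leaves
$$\|x_{n+1}-R_rw\|^2\le\|x_n-w\|^2+2\gamma h_n+M_3\rho_n^2,$$
with $M_3$ independent of $n$ and $w$. Lemma 2.5 completes the proof. □

*Remark 4.2.* In a Hilbert space the condition on the weight is $\gamma<1/2$, and it cannot be relaxed. For $X=C=\mathbb C$ and $Ax=iLx$, each step of (4.1) multiplies $|x_n|^2$ by
$$1+2\gamma(2\gamma-1)\varepsilon^2+\gamma^2\varepsilon^4,\qquad\varepsilon=\lambda L.$$
This exceeds $1$ whenever $\gamma\ge1/2$. We do not claim that the constants in Theorems 3.6 and 4.1 are optimal for other norms.

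*Remark 4.3.* For merely accretive operators, the conclusion of Theorem 3.7 is false for the anchored scheme (1.3), even in the Euclidean plane. Take
$$C=[0,\infty)\times\mathbb R,\qquad A(s,t)=(t,-s),\qquad u=(1,1),\qquad\lambda_n=\lambda>0.$$
Then $S=\{0\}\times[0,\infty)$ and $Q_Su=(0,1)$. Near this point in $C$, we have $T^2(s,t)=T(s,t)=(0,t+\lambda s)$.

Put $\ell(s,t)=t+\lambda s$. If $x_n\to(0,1)$, then eventually
$$\ell(x_{n+1})=\alpha_n(1+\lambda)+(1-\alpha_n)\ell(x_n).$$
When $\sum\alpha_n=\infty$, this forces $\ell(x_n)\to1+\lambda$, contradicting $\ell(0,1)=1$. So the starting point of the second step matters for convergence to $Q_Su$.
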